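\documentclass[conference]{IEEEtran}
\usepackage{cite, amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}

\begin{document}
\title{Exact Bilinear Koopman Models of Unstable Controllable Systems: Rigidity and a Classification near Hyperbolic Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear Koopman models are made infinite-dimensional in the hope of representing general nonlinear control systems exactly. This paper determines what the infinite dimension achieves when the system is open-loop unstable. The systems are discrete-time, smooth, locally invertible, and controllable through full-rank input sequences on a region that need not be invariant. The models have bounded operators on any Banach space, any state feature, and a bounded measurable input feature in a separable space. It is proven that \emph{every exact model is finite-dimensional on each leaf} of an invariant foliation, which depends only on the system and contains the unstable directions of all periodic trajectories. Near a hyperbolic equilibrium with an invertible and controllable linearization, a classification follows: an exact model with an injective state feature exists \emph{if and only if} the system embeds in a finite-dimensional linear parameter-varying system scheduled by the input and by a stable nonlinear subsystem. For analytic systems, the model can then be placed on reproducing kernel Hilbert spaces. At an equilibrium with an unstable eigenvalue, a generic condition on finitely many Taylor coefficients forces the state feature of every exact model to be constant nearby.
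\end{abstract}

\section{Introduction}
An autonomous system that is smooth and nondegenerate on an invariant domain becomes linear after lifting into a Sobolev-type reproducing kernel Hilbert space (RKHS) \cite{kohne}. For a system with inputs,
\begin{equation}\label{eq:system}
    x^+=f(x,u),\qquad x\in\X\subset\R^n,\ u\in\U\subset\R^m,
\end{equation}
linear lifted models are exceptional even in infinite dimensions \cite{heeg}, and Shang et al.\ \cite{shang} have classified the systems that admit one. Attention has therefore moved to models that are bilinear in separate features of the state and the input. Bevanda et al.\ \cite{bevanda} approximate the Koopman operator in this form. Lazar \cite{lazar} obtains an exact operator between $L^2$ spaces, on which point evaluation is unbounded. Morris, Ye, and Tang \cite{myt} stress that multi-step prediction and control need an exact identity on one function space, and they propose
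\begin{equation}\label{eq:bilinear}
    \rg\phi_{x^+}=M_1\rg\phi_x+M_2\rg\varphi_u+M_3(\rg\phi_x\otimes\rg\varphi_u).
\end{equation}
Here the $M_i$ are bounded operators, and $\rg\phi_x$, $\rg\varphi_u$ are canonical features in a state RKHS and an input RKHS. They ask when such a model exists, and they build a stabilization method on it.

Their Theorem~1 asserts existence for linear--radial Sobolev kernels under mild conditions. That assertion is incorrect (see \S\ref{subsec:ex1}), but a counterexample for one kernel does not answer the question. It remains to find which systems have such a model for \emph{some} choice of features. The case that matters for stabilization is that of unstable systems, on a region that some inputs will leave. Some of these systems have exact models, and some have infinite-dimensional ones only (\S\ref{subsec:ex2}). Three aspects need to be settled.

\paragraph{What the infinite dimension adds}
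Finite-dimensional state-affine realizations are governed by classical rank criteria \cite{sontag,fliess}. They reappear in Koopman theory as input-state separable forms \cite{haseli}. Infinite-dimensional bilinear realizations of Volterra series were constructed in \cite{frazho}. These results do not say where an infinite-dimensional model can do more than a finite-dimensional one. Theorem~\ref{th:rigid} does, for smooth, locally invertible systems that are controllable through full-rank input sequences. The unstable directions generate an invariant foliation, and each leaf is lifted into a finite-dimensional subspace. The dimension is at most of order $\log^n$ of the operator norm, and this order is attained.

\paragraph{Which systems have a model}
Theorem~\ref{th:class} gives a necessary and sufficient condition near a hyperbolic equilibrium with an invertible, controllable linearization. An injective model exists exactly when the system embeds in a cascade
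\begin{equation}\label{eq:cascade}
    s^+=F(s,u),\qquad \eta^+=N(s,u)\,\eta,
\end{equation}
in which $\eta$ is finite-dimensional and $F(\cdot,0)$ is locally exponentially stable. This is a local bilinear counterpart of the classification in \cite{shang}. For analytic systems, any injective model can be replaced by one of the form \eqref{eq:bilinear}, with the input kernel of \cite{myt} and a different state kernel.

\paragraph{How the condition can be tested}
In continuous time, Katayama and Susuki \cite{katayama} show that a finite-dimensional bilinear embedding requires a finite-dimensional Lie algebra, and they suggest that such embeddings are nongeneric. Theorem~\ref{th:generic} gives a discrete-time Lie-algebraic test that applies in every dimension, finite or not, and without assuming injectivity. The test holds generically. When it holds at an equilibrium with an unstable eigenvalue, all exact models have constant features near that equilibrium.

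The closest earlier idea is due to Ishikawa \cite{ishikawa}. He lets a bounded composition operator on a space of smooth functions act on jets at a periodic point, and so excludes unstable multipliers when the space has enough jets. Lemma~\ref{lem:unstable} rests on the same comparison of growth rates. Here, however, neither smoothness nor richness of the space is assumed. The input is used first to prove smoothness, and then to spread the constraint from a point to a foliation. These two steps adapt, respectively, the averaging method for functional equations \cite{jarai} and Krener's accessibility argument \cite{krener}. The Lie algebra in Theorem~\ref{th:generic} is built from the vector fields used by Jakubczyk and Sontag \cite{js}.

\section{Preliminaries}
\subsection{Exact Bilinear Models}
Throughout, $\X$ and $\U$ are open, $f:\X\times\U\to\R^n$, and smooth means $C^\infty$. We write $\mc B(Z)$ for the bounded operators on $Z$, with the operator norm.

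\begin{definition}\label{def:model}
An \emph{exact model} of \eqref{eq:system} consists of a real Banach space $Z$, a map $\phi:\X\to Z$, and a bounded Borel map $A:\U\to\mc B(Z)$ with separable range, such that
\begin{equation}\label{eq:model}
    \phi(f(x,u))=A(u)\phi(x)\quad\text{whenever } f(x,u)\in\X .
\end{equation}
It is \emph{injective} if $\phi$ is. A \emph{local model} is an exact model on some neighborhoods of $0\in\R^n$ and $0\in\R^m$.
\end{definition}

No regularity is imposed on $\phi$, and the state need not be a linear function of it. A constant coordinate $1$ can always be appended to $\phi$. The definition covers \eqref{eq:bilinear} for every state kernel and every bounded measurable input kernel with a separable RKHS. Indeed, take $\phi(x)=(1,\rg\phi_x)$ and
\[
A(u)(c,z)=\big(c,\ M_1z+cM_2\rg\varphi_u+M_3(z\otimes\rg\varphi_u)\big).
\]
The conditions on $A$ express that the input enters through a feature map. Without them, Dirac masses and their push-forwards would solve \eqref{eq:model} for every system.

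The \emph{linear--radial kernel} of order $\sigma>m/2$ on a ball $\U$ is $(u^\top u')\varkappa(u,u')$, where $\varkappa$ is a radial kernel whose RKHS is $H^\sigma(\U)$ \cite{myt}. We only use the fact that $(h_j)\mapsto\sum_ju_jh_j$ maps $H^\sigma(\U)^m$ boundedly onto its RKHS.

\subsection{Words, Cycles, and Controllability}
A \emph{word} is a finite input sequence $w=(u_1,\dots,u_t)$ with $t\ge1$. Put $f_u=f(\cdot,u)$, $f_w=f_{u_t}\circ\dots\circ f_{u_1}$, and $A_w=A(u_t)\cdots A(u_1)$. We write $x\go{w}y$ if the trajectory from $x$ under $w$ stays in $\X$ and ends at $y$. This transition is \emph{regular} if the Jacobian of $f_w(x)$ with respect to $w$ has rank $n$.

\begin{assumption}\label{as:global}
$f$ is smooth, $\D_xf$ is invertible on $\X\times\U$, and for all $x,y\in\X$ there is a regular transition from $x$ to $y$.
\end{assumption}

Since $\D_xf$ is invertible, a concatenation of transitions is regular as soon as one of them is. By the implicit function theorem, a regular transition $x\go{w}y$ extends to a smooth \emph{steering family} $x\go{w(y')}y'$, defined for $y'$ near $y$, with $w(y)=w$. The family is analytic if $f$ is.

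\begin{assumption}\label{as:local}
$f$ is smooth near $(0,0)$, $f(0,0)=0$, the matrix $J=\D_xf(0,0)$ is invertible, and $(J,\D_uf(0,0))$ is controllable.
\end{assumption}

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:local}, Assumption~\ref{as:global} holds on arbitrarily small neighborhoods $\X$ and $\U$ of the origins.
\end{lemma}
\begin{proof}
Take neighborhoods $\X'$ and $\U$ on which $\D_xf$ is invertible. Let $\X$ be the set of $y$ that have regular transitions $0\to y$ and $y\to0$ within $\X'$. It is open by the implicit function theorem. It contains $0$, because the zero word of length $n$ is regular. Attaching this word at either end shows that every state on a trajectory from $0$ to $0$ within $\X'$ lies in $\X$. Hence, for $x,y\in\X$, the regular transition $x\to0\to y$ stays in $\X$.
\end{proof}

A transition $p\go{\gamma}p$ is a \emph{cycle}, and the eigenvalues of $\D f_\gamma(p)$ are its \emph{multipliers}. An eigenvalue is \emph{unstable} if its modulus exceeds $1$. Let $E^{\rm u}(p,\gamma)\subset\R^n$ be the spectral subspace of the unstable multipliers. We use the strong unstable manifold theorem \cite{hps}, which needs no hyperbolicity. It gives a smooth embedded disc $W\ni p$ tangent to $E^{\rm u}(p,\gamma)$, and constants $c>0$ and $\lambda>1$, such that the local inverse of $f_\gamma$ satisfies
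\begin{equation}\label{eq:backward}
    |f_\gamma^{-t}(y)-p|\le c\lambda^{-t}|y-p|,\qquad y\in W,\ t\ge0 .
\end{equation}

\section{Rigidity of Bilinear Koopman Models}
\subsection{Finite Dimensionality along a Foliation}
For an exact model, put $\Lambda=1+\log\max\{1,\sup_u\|A(u)\|\}$.

\begin{theorem}\label{th:rigid}
Under Assumption~\ref{as:global}, there are a smooth involutive distribution $\mc D$ of constant rank on $\X$ and a constant $C$, both depending only on the system, with the following properties.
\begin{enumerate}
\item[(i)] $\D f_w(x)\mc D(x)=\mc D(y)$ whenever $x\go{w}y$, and $E^{\rm u}(p,\gamma)\subset\mc D(p)$ for every cycle. If $f$ is analytic, so is $\mc D$.
\item[(ii)] For every exact model, $\phi$ is smooth, and there is an integer $r\le C\Lambda^n$ such that $\dim\operatorname{span}\phi(\mc L)=r$ for every leaf $\mc L$ of $\mc D$.
\end{enumerate}
\end{theorem}

In particular, suppose that $\X$ is connected and that some cycle has only unstable multipliers. Then $\X$ is a single leaf, and \emph{the features of any exact model span a finite-dimensional space}. The same holds if a cycle at $p$ has one unstable multiplier and the Jacobians of the cycles at $p$ act irreducibly on $\R^n$.

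The proof first shows that $\phi$ is smooth. It then confines each unstable manifold to a finite-dimensional subspace, and finally sweeps out a leaf with copies of these manifolds. Assumption~\ref{as:global} is in force throughout. We repeatedly use that $x\go{w}y$ implies
\begin{equation}\label{eq:word}
    \phi\circ f_w=A_w\phi\quad\text{near }x .
\end{equation}

\begin{lemma}\label{lem:smooth}
The state feature of every exact model is smooth.
\end{lemma}
\begin{proof}
Fix $p\in\X$ and a regular cycle $p\go{w}p$. Choose a linear map $P$ from $\R^n$ to words of the same length such that $\Phi(x,v)=f_{w+Pv}(x)$ has $\D_v\Phi(p,0)$ invertible. Near $(p,p)$, the equation $\Phi(x,v)=y$ has a smooth solution $v(x,y)$, and $\D_xv=-(\D_v\Phi)^{-1}\D_x\Phi$ is invertible. So, for a small open ball $B'$ about $p$, the map $(x,y)\mapsto(v(x,y),y)$ is a diffeomorphism on $B'\times B'$. Write its inverse as $(v,y)\mapsto(q(v,y),y)$.

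Let $a(v)=A_{w+Pv}$ on a bounded open set containing $v(B'\times B')$, and let $a=0$ elsewhere. Then $a$ belongs to the Bochner space $L^1(\R^n;\mc B(Z))$, and
\begin{equation}\label{eq:conv}
    \phi(y)=a(v(x,y))\phi(x),\qquad x,y\in B'.
\end{equation}
Taking $x=p$ shows that $\phi$ is bounded and strongly measurable on $B'$. Let $B\subset B'$ be a closed ball about $p$. Let $\chi$ be a smooth function of integral $1$ supported in its interior. For $b\in L^1(\R^n;\mc B(Z))$, a bounded strongly measurable $g:B\to Z$, and $y\in B$, define
\begin{align*}
(T_bg)(y)&=\textstyle\int b(v(x,y))\,g(x)\,\chi(x)\,\mathrm dx\\
&=\textstyle\int b(v)\,g(q(v,y))\,\omega(v,y)\,\mathrm dv .
\end{align*}
Here $\omega=(\chi\circ q)|\det\D_vq|$, extended by zero, is smooth and compactly supported in $\R^n\times B$. By the first formula, $T_bg$ is smooth if $b$ is. By the second,
\[
\|T_bg\|_\infty\le c_0\|b\|_{L^1}\|g\|_\infty,\quad \|T_bg\|_{C^k}\le c_k\|b\|_{L^1}\|g\|_{C^k},
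\]
the latter for $g\in C^k(B;Z)$, with $c_k\ge c_0$ independent of $b$ and $g$.

Averaging \eqref{eq:conv} gives $\phi=T_a\phi$. Given $k$, split $a=a_1+a_2$, where $a_1$ is smooth with compact support and $\|a_2\|_{L^1}\le1/(2c_k)$. The equation $g=T_{a_1}\phi+T_{a_2}g$ has a solution $g\in C^k(B;Z)$, given by a Neumann series. The bounded function $\phi-g$ is fixed by $T_{a_2}$, which halves the supremum norm. Hence $\phi=g\in C^k(B;Z)$.
\end{proof}

We can now form the finite-dimensional \emph{osculating spaces}
\[
O_k(x)=\operatorname{span}\{\partial^\alpha\phi(x):|\alpha|\le k\}\subset Z .
\]
Since $f_w$ is a local diffeomorphism, \eqref{eq:word} and the chain rule give
\begin{equation}\label{eq:transport}
    A_wO_k(x)=O_k(y)\quad\text{whenever }x\go{w}y .
\end{equation}

\begin{lemma}\label{lem:unstable}
Every cycle $p\go{\gamma}p$ has an unstable disc $W$ and a constant $C$, independent of the model, with the following property. For every exact model and every $j\ge0$, there is $k\le C(j+\Lambda)$ such that $O_j(y)\subset O_k(p)$ for all $y\in W$.
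\end{lemma}
\begin{proof}
Let $h=f_\gamma^{-1}$ on a small closed ball $B$ about $p$, so that $\phi=A_\gamma\,\phi\circ h$ on $B$. By \eqref{eq:backward}, we may shrink $W$ so that $y_t=h^t(y)$ stays in the interior of $B$ for all $y\in W$. Put $L=\max\{1,\sup_B\|\D h\|\}$, and let $k\ge j$ be the least integer with
\[
\vartheta:=2L^j\|A_\gamma\|\lambda^{-(k+1-j)}<1 .
\]
Then $k\le C(j+\Lambda)$. Let $\ell\in Z^*$ vanish on $O_k(p)$, and put $g_t=\ell A_\gamma^t\phi$. By \eqref{eq:transport}, the derivatives of $g_t$ of order at most $k$ vanish at $p$. Those of order $k+1$ are $O(\|A_\gamma\|^t)$ on $B$. Taylor's theorem and \eqref{eq:backward} give
\begin{equation}\label{eq:taylor}
\|\D^ig_t(y_t)\|=O\big(\|A_\gamma\|^t\lambda^{-t(k+1-j)}\big),\qquad i\le j .
\end{equation}

On the other hand, $g_t=g_{t+1}\circ h$. By the chain rule, for $i\le j$,
\[
\|\D^ig_t(y_t)\|\le L^j\|\D^ig_{t+1}(y_{t+1})\|+c'\sum_{l<i}\|\D^lg_{t+1}(y_{t+1})\|,
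\]
where $c'$ depends only on $h$ and $j$. For a small fixed $\delta>0$, the numbers $\mu_t=\max_{i\le j}\delta^i\|\D^ig_t(y_t)\|$ therefore satisfy $\mu_t\le2L^j\mu_{t+1}$. With \eqref{eq:taylor}, this gives $\mu_0=O(\vartheta^t)$, so $\mu_0=0$. Thus $\ell$ vanishes on $O_j(y)$. Since $O_k(p)$ is closed, the Hahn--Banach theorem completes the proof.
\end{proof}

Next we construct $\mc D$. Let $\mc D_0(y)$ be the sum of the spaces $\D f_w(p)E^{\rm u}(p,\gamma)$ over all cycles $p\go{\gamma}p$ and all regular transitions $p\go{w}y$.

\begin{lemma}\label{lem:distribution}
$\mc D_0$ is a smooth distribution of constant rank. The distribution $\mc D$ spanned by its local sections and their iterated Lie brackets is smooth, has constant rank, is involutive, and satisfies Theorem~\ref{th:rigid}(i).
\end{lemma}
\begin{proof}
Let $\Delta$ be any field of subspaces such that $\D f_w(x)\Delta(x)\subset\Delta(y)$ whenever $x\go{w}y$. Transitions exist in both directions and have invertible Jacobians. So $\dim\Delta$ is constant and the inclusions are equalities. With a steering family from a point $p$, we get $\Delta(y)=\D f_{w(y)}(p)\Delta(p)$. Hence $\Delta$ is smooth, and analytic if $f$ is.

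This applies to $\mc D_0$, since an extension of a regular transition is regular. The local diffeomorphisms $f_w$ thus preserve $\mc D_0$, and hence also $\mc D$. So the same argument applies to $\mc D$. Having constant rank, $\mc D$ has local frames made of iterated brackets, and is therefore involutive. Finally, for a regular cycle $w$ at $p$,
\[
\D f_w(p)E^{\rm u}(p,\gamma)\subset\mc D_0(p)=\D f_w(p)\mc D_0(p),
\]
which gives $E^{\rm u}(p,\gamma)\subset\mc D(p)$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Fix $x_0\in\X$. There are a nonempty submanifold $S\subset\X$ with $\mc D(y)\subset T_yS$ for all $y\in S$, and a constant $C$, such that every exact model satisfies $\phi(S)\subset O_k(x_0)$ for some $k\le C\Lambda$.
\end{lemma}
\begin{proof}
We construct submanifolds $S_i$ of dimension $i$ and constants $C_i$, without reference to a model. They will have the following property: for every exact model and every $j$, some $k\le C_i(j+\Lambda)$ satisfies $O_j(y)\subset O_k(x_0)$ for all $y\in S_i$. Start with $S_0=\{x_0\}$.

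Suppose that $\mc D_0(y_0)\not\subset T_{y_0}S_i$ for some $y_0\in S_i$. Then there are a cycle $\gamma$ at a point $p$, a vector $v\in E^{\rm u}(p,\gamma)$, and a regular transition $p\go{w}y_0$ such that $\D f_w(p)v\notin T_{y_0}S_i$. Take a steering family $w(y)$ through $w$. Take also a smooth curve $\zeta$ in the disc $W$ of Lemma~\ref{lem:unstable}, with $\zeta(0)=p$ and $\zeta'(0)=v$. The map
\[
\Psi(y,\tau)=f_{w(y)}(\zeta(\tau)),\qquad y\in S_i,
\]
satisfies $\Psi(y,0)=y$ and $\partial_\tau\Psi(y_0,0)=\D f_w(p)v$. So it embeds a neighborhood of $(y_0,0)$. Let $S_{i+1}$ be the image. With $k'\le C(j+\Lambda)$ from Lemma~\ref{lem:unstable}, two uses of \eqref{eq:transport} give
\[
O_j(\Psi(y,\tau))=A_{w(y)}O_j(\zeta(\tau))\subset A_{w(y)}O_{k'}(p)=O_{k'}(y).
\]
The property of $S_i$, applied with $k'$ in place of $j$, now yields that of $S_{i+1}$.

After at most $n$ steps, we reach a submanifold $S$ to which $\mc D_0$ is everywhere tangent. Brackets of vector fields tangent to $S$ are tangent to $S$, so $\mc D$ is tangent as well. It remains to take $j=0$.
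\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
Only the statement on leaves remains. Use Frobenius charts $x=(s,\xi)$, in which $\mc D$ is spanned by the fields $\partial_{\xi_a}$. The space
\[
\mc E(x)=\operatorname{span}\{\partial_\xi^\alpha\phi(x):|\alpha|\ge0\}
\]
does not depend on the chart. By \eqref{eq:word} and (i), $A_w\mc E(x)=\mc E(y)$ whenever $x\go{w}y$. The fields $\partial_{\xi_a}$ are tangent to the submanifold $S$ of Lemma~\ref{lem:sweep}, so $\mc E(y)\subset O_k(x_0)$ for $y\in S$. The dimension of $\mc E$ cannot increase along a transition. Hence it is a constant $r\le\binom{n+k}{n}\le C\Lambda^n$.

If $r=0$, then $\phi=0$. Otherwise, center a chart at any given point. Choose multi-indices $\alpha_i$ such that the columns of
\[
\mathsf e(x)=[\partial_\xi^{\alpha_1}\phi(x),\dots,\partial_\xi^{\alpha_r}\phi(x)]
\]
form a basis of $\mc E(x)$ at that point, and hence nearby. Then
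\begin{equation}\label{eq:frame}
    \phi=\mathsf e\rho,\qquad \partial_{\xi_a}\mathsf e=\mathsf e\,\Gamma_a
\end{equation}
for a vector $\rho(x)$ and matrices $\Gamma_a(x)$. These are smooth, as is seen by applying a bounded linear map $Z\to\R^r$ that is injective on $\mc E$ at the center. By uniqueness for linear differential equations, $\mathsf e(s,\xi)=\mathsf e(s,0)R(1)$, where
\[
\textstyle R'(\tau)=R(\tau)\sum_a\xi_a\Gamma_a(s,\tau\xi),\qquad R(0)=I .
\]
Consequently,
\begin{equation}\label{eq:factor}
    \phi(s,\xi)=\mathsf e(s,0)\,\eta(s,\xi),\qquad \eta:=R(1)\rho ,
\end{equation}
and $\mc E$ is locally constant along leaves. On a leaf $\mc L$, it is thus a fixed $r$-dimensional space containing $\phi(\mc L)$. It is spanned by derivatives of $\phi|_{\mc L}$, so it equals $\operatorname{span}\phi(\mc L)$.
\end{proof}

\subsection{Examples}\label{subsec:ex1}
The system $x^+=(x+u)/2$ on $[-1,1]^2$ meets all four hypotheses of \cite[Theorem~1]{myt}. It also satisfies Assumption~\ref{as:global} in the interior. If \eqref{eq:bilinear} held with linear--radial kernels, Lemma~\ref{lem:smooth} would make $xg(x)$ smooth for every $g\in H^\sigma$, which is false. The proof in \cite{myt} bounds the norm of $H^\sigma(\X)\otimes H^\sigma(\U)$ by derivatives of total order $\sigma$, whereas this norm involves mixed derivatives of total order $2\sigma$.

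Once a cycle has an unstable multiplier, a smoother kernel is not enough either. The leaves then have positive dimension, and any $r+1$ points on one leaf have linearly dependent features. This excludes every state kernel that is strictly positive definite on $\X\setminus\{0\}$, including the Gaussian kernel.

For $x^+=2x+u$ on $\X=\U=(-1,1)^n$, the whole region is one leaf. The monomials of degree at most $k$, with the maximum norm on $Z$, form an exact model with $\|A(u)\|\le3^k$ and $r=\binom{n+k}{n}$. So the exponent $n$ in Theorem~\ref{th:rigid} cannot be lowered.

\section{Classification near a Hyperbolic Equilibrium}
\subsection{Existence of an Injective Model}
By Theorem~\ref{th:rigid}, infinitely many dimensions can be used only across the leaves, where no cycle is unstable. Near a hyperbolic equilibrium, this leads to a complete description.

\begin{theorem}\label{th:class}
Let Assumption~\ref{as:local} hold, and suppose that $J$ has no eigenvalue of modulus $1$. The following are equivalent.
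\begin{enumerate}
\item[(a)] There is an injective local model.
\item[(b)] There is an injective local model in which $Z$ is a Hilbert space and $A$ is norm-continuous.
\item[(c)] Near the origin, there are a smooth submersion $\pi$ into $\R^d$ with $\pi(0)=0$ and $0\le d\le n$, a smooth map $\eta$ into some $\R^r$, and smooth $F$ and $N$, such that $(\pi,\eta)$ is injective,
\begin{align*}
\pi(f(x,u))&=F(\pi(x),u),\\ \eta(f(x,u))&=N(\pi(x),u)\,\eta(x),
\end{align*}
and all eigenvalues of $\D_sF(0,0)$ have modulus less than $1$.
\end{enumerate}
If $f$ is analytic, the maps in (c) can be chosen analytic, and a further equivalent statement is the following.
\begin{enumerate}
\item[(d)] Identity \eqref{eq:bilinear} holds near $(0,0)$ with bounded $M_i$, for an analytic state kernel whose feature is injective and vanishes at $0$, and for the linear--radial input kernel of any prescribed order $\sigma>m/2$.
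\end{enumerate}
\end{theorem}

If $J$ is stable, (c) holds with $\pi(x)=x$ and $\eta=1$. If all eigenvalues of $J$ are unstable, then $d=0$, and (c) asks for a finite-dimensional model. At a saddle, both parts of the cascade \eqref{eq:cascade} can be present.

Given a local model, we restrict it to neighborhoods from Lemma~\ref{lem:local} and take a Frobenius chart $(s,\xi)\in\R^d\times\R^{n-d}$ centered at $0$. The invariance of $\mc D$ says that the $s$-component of $f$ does not depend on $\xi$:
\begin{equation}\label{eq:core}
    s^+=F(s,u).
\end{equation}
The matrix $\D_sF(0,0)$ represents $J$ on $\R^n/\mc D(0)$. By Theorem~\ref{th:rigid}(i), it has no unstable eigenvalue.

\begin{lemma}\label{lem:necessity}
Under Assumption~\ref{as:local}, consider a local model with $r\ge1$. The map $\eta$ in \eqref{eq:factor} satisfies $\eta(f(x,u))=N(s,u)\eta(x)$ near $(0,0)$, with $N$ smooth. If $f$ is analytic, then in an analytic Frobenius chart $F$, $\eta$, and $N$ are analytic, even if $\phi$ is not.
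\end{lemma}
\begin{proof}
The operator $A(u)$ maps $\mc E(s,0)$ onto $\mc E(F(s,u),0)$. Let $N(s,u)$ be its matrix in the bases $\mathsf e(s,0)$ and $\mathsf e(F(s,u),0)$. The identity then follows from \eqref{eq:model} and \eqref{eq:factor}. By \eqref{eq:factor}, $\partial_\xi^{\alpha_i}\eta(s,0)$ is the $i$-th unit vector. So the $i$-th column of $N(s,u)$ is $\partial_\xi^{\alpha_i}(\eta\circ f_u)(s,0)$. This shows that $N$ is smooth, and that it is analytic if $f$ and $\eta$ are.

Now let $f$ be analytic, so that $F$ is analytic. Take an analytic steering family $0\go{w(y)}y$ and put $h_y=f_{w(y)}$. Near $y$, we have $\phi=A_{w(y)}\,\phi\circ h_y^{-1}$. Hence
\[
\partial_\xi^\alpha\phi(y)=A_{w(y)}b_\alpha(y),\qquad b_\alpha(y):=\partial_\xi^\alpha(\phi\circ h_y^{-1})(x)\big|_{x=y}.
\]
The map $h_y^{-1}$ preserves the foliation and sends $y$ to $0$. By the chain rule, $b_\alpha(y)$ is a finite combination of the fixed vectors $\partial_\xi^\beta\phi(0)$, with coefficients analytic in $y$.

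Since $A_{w(y)}$ maps $\mc E(0)$ bijectively onto $\mc E(y)$, the coordinates of $\partial_\xi^\alpha\phi(y)$ in the basis $\mathsf e(y)$ equal those of $b_\alpha(y)$ in the basis $(b_{\alpha_i}(y))_i$. They are analytic by Cramer's rule. Thus $\rho$ and $\Gamma_a$ in \eqref{eq:frame} are analytic, and so is $\eta=R(1)\rho$.
\end{proof}

For the converse, consider functions $g$ of $s$ with $r$ components, and define
\begin{equation}\label{eq:weighted}
\begin{aligned}
(K_ug)(s)&=N(s,u)^\top g(F(s,u)),\\
\langle g,\phi(x)\rangle&=g(\pi(x))^\top\eta(x).
\end{aligned}
\end{equation}
Under (c), $\langle g,\phi(f(x,u))\rangle=\langle K_ug,\phi(x)\rangle$. We append a constant component $1$ to $\eta$. Polynomials $g$ then recover both $\pi(x)$ and $\eta(x)$ from $\phi(x)$, so $\phi$ is injective. We also choose linear coordinates for $s$ in which $\|\D_sF(0,0)\|<\theta<1$ in the Euclidean norm. What remains is to find a suitable Hilbert space of functions $g$. When $d=0$, this space is simply $\R^r$.

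\begin{lemma}\label{lem:sufficiency}
Under Assumption~\ref{as:local}, (c) implies (b).
\end{lemma}
\begin{proof}
The case $d=0$ is immediate, so let $d\ge1$. The matrix $\D_sF(0,0)$ is invertible, because $J$ is invertible and $\pi$ is a submersion. Choose a closed ball $B$ about $0$ and then a small ball $\U$, such that each $F(\cdot,u)$ with $u\in\overline\U$ embeds $B$ in its interior with $\|\D_sF\|\le\theta$.

Let $|g|_k$ be the $L^2(B)$ norm of the tensor $\D^kg$, measured pointwise in the Euclidean norm. The chain rule, the product rule, and a change of variables give
\[
|K_ug|_k\le c\,\theta^k|g|_k+C_k\max_{j<k}|g|_j .
\]
Here $c=\sup\|N\|\cdot\sup|\det\D_sF|^{-1/2}$, the constants $C_k$ do not depend on $u$, and the last term is absent for $k=0$. Choose $1=\varepsilon_0\ge\varepsilon_1\ge\dots>0$ with $\varepsilon_kC_k\le2^{-k}\varepsilon_{k-1}$. Let $Z$ be the Hilbert space of smooth $g:B\to\R^r$ with
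\[
\textstyle\|g\|^2=\sum_{k\ge0}\varepsilon_k^2|g|_k^2<\infty .
\]
It contains the polynomials, and by Sobolev's theorem it embeds continuously in each $C^k(B)$. So \eqref{eq:weighted} defines $\phi(x)\in Z$. Moreover,
\[
\varepsilon_k|K_ug|_k\le(c\,\theta^k+2^{-k})\|g\| .
\]
The $K_u$ are therefore uniformly bounded. The tail of the series for $\|(K_u-K_{u'})g\|^2$ is also small, uniformly in $u$, $u'$, and $\|g\|\le1$. Each of the finitely many other terms is $O(|u-u'|^2\|g\|^2)$, by the embeddings in $C^{k+1}(B)$. Hence $A(u)=K_u^*$ is norm-continuous, and it satisfies \eqref{eq:model}.
\end{proof}

In the analytic case we can use Bergman spaces, on which composition with a strict contraction is classically bounded \cite{cowen}.

\begin{lemma}\label{lem:rkhs}
Under Assumption~\ref{as:local}, if (c) holds with analytic maps, then (d) holds.
\end{lemma}
\begin{proof}
Choose complex balls $B_1\subset\mathbb C^d$ and $B_2\subset\mathbb C^m$ about the origins, such that $F$ and $N$ are holomorphic near $\overline B_1\times\overline B_2$ and $F$ maps this set into $B_1$. Let $H_1$ and $H_2$ be the real Hilbert spaces of square-integrable holomorphic maps $B_1\to\mathbb C^r$ and $B_2\to\mathbb C$ with real Taylor coefficients. Then $H_1\otimes H_2$ is the corresponding space on $B_1\times B_2$.

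The norm of $H_1$ controls the supremum on compact subsets of $B_1$. So $(Kg)(s,u)=(K_ug)(s)$ defines a bounded operator $K:H_1\to H_1\otimes H_2$. Let $\phi(x)\in H_1$ be given by \eqref{eq:weighted}, and let $\psi(u)\in H_2$ represent evaluation at $u$. Then $\phi$ is analytic and
\[
\phi(f(x,u))=K^*(\phi(x)\otimes\psi(u)).
\]

Let $\U$ be a real ball about $0$ with closure in $B_2$. For $h\in H_2$, write $h-h(0)=\sum_ju_jh_j$, where $h_j(u)=\int_0^1\partial_jh(\tau u)\,\mathrm d\tau$. By Cauchy's estimates, $\iota:h\mapsto h-h(0)$ is bounded from $H_2$ into the linear--radial RKHS on $\U$. Its adjoint satisfies $\psi(u)=\psi(0)+\iota^*\rg\varphi_u$. Put $\rg\phi_x=\phi(x)-\phi(0)$. Subtracting the identity at $(0,0)$ gives
\[
\rg\phi_{x^+}=K^*\big(\rg\phi_x\otimes\psi(0)+\phi(0)\otimes\iota^*\rg\varphi_u+\rg\phi_x\otimes\iota^*\rg\varphi_u\big).
\]
The closed span of the vectors $\rg\phi_x$ is isometric to the RKHS of the analytic kernel $\langle\rg\phi_x,\rg\phi_{x'}\rangle$. Projecting the three terms orthogonally onto it gives \eqref{eq:bilinear}.
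\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
Assume (a), and let $\pi(x)=s$. The eigenvalues of $\D_sF(0,0)$ in \eqref{eq:core} are eigenvalues of $J$ and are not unstable. By hyperbolicity, they have modulus less than $1$. By \eqref{eq:factor}, $\phi$ is a function of $(\pi,\eta)$, so $(\pi,\eta)$ is injective. Lemma~\ref{lem:necessity} now gives (c), with analytic maps if $f$ is analytic. Lemmas~\ref{lem:sufficiency} and \ref{lem:rkhs} give (b) and (d), and each of these implies (a).
\end{proof}

When the leaves are curves, the cascade is reached by a change of coordinates alone.

\begin{corollary}\label{cor:affine}
Let Assumption~\ref{as:local} hold, let $J$ have an unstable eigenvalue, and suppose that there is an injective local model on a region where Assumption~\ref{as:global} holds and $\mc D$ has rank one. Then, in suitable smooth local coordinates, the system is
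\[
s^+=F(s,u),\qquad \xi^+=a(s,u)\,\xi+b(s,u).
\]
\end{corollary}
\begin{proof}
Append a constant coordinate to $\phi$. On the leaf through $0$, the map $f_0$ has a multiplier $\mu$ with $|\mu|>1$. By Sternberg's theorem \cite{sternberg}, the leaf has a smooth local parametrization $\zeta$ with $f_0(\zeta(\xi))=\zeta(\mu\xi)$. The curve $g=\phi\circ\zeta$ satisfies
\[
g^{(k)}(\xi)=\mu^{-kt}A(0)^tg^{(k)}(\mu^{-t}\xi).
\]
Letting $t\to\infty$ with $|\mu|^k>\|A(0)\|$ shows that $g$ is a polynomial. Its degree $q$ is at least $1$, by injectivity.

The dimension of $\operatorname{span}\{g(\xi),\dots,g^{(j)}(\xi)\}$ cannot increase along a transition, so it does not depend on $\xi$. Once it fails to grow with $j$, differentiation shows that it never grows again. Hence $g(0),\dots,g^{(r-1)}(0)$ form a basis of $\mc E(0)$. The nonzero vectors $g^{(j)}(0)$ are independent, being eigenvectors of $A(0)$ with the distinct eigenvalues $\mu^j$. So $q=r-1$.

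Now use the coordinates $(s,\xi)\mapsto f_{w(s,0)}(\zeta(\xi))$, where $w$ is a steering family from $0$. In them, $\phi=A_{w(s,0)}g(\xi)$, and $A_{w(s,0)}$ is injective on $\mc E(0)$. For each $s$, the functions $\ell\circ\phi$ with $\ell\in Z^*$ are thus exactly the polynomials in $\xi$ of degree at most $q$. By \eqref{eq:model}, both $\xi^+$ and $(\xi^+)^q$ are such polynomials. Hence $\xi^+$ is affine in $\xi$.
\end{proof}

For $n=1$ the rank condition is automatic. So a scalar system satisfying Assumption~\ref{as:local} with $|J|>1$ has an injective local model exactly when it is smoothly conjugate to $\xi^+=a(u)\xi+b(u)$.

\section{Generic Unstable Equilibria}
\subsection{A Lie-Algebraic Test}
Following \cite{js}, put $V_j(x,u)=\D_xf(x,u)^{-1}\partial_{u_j}f(x,u)$. Let $\mathfrak g$ be the smallest Lie algebra of germs of vector fields at $0$ that contains all $\partial_u^\beta V_j(\cdot,0)$ and is closed under push-forward by $f_0$ and $f_0^{-1}$.

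\begin{theorem}\label{th:generic}
Let Assumption~\ref{as:local} hold, and let $J$ have an unstable eigenvalue. Suppose that
\begin{enumerate}
\item[(i)] the matrices $\D V(0)$, for $V\in\mathfrak g$ with $V(0)=0$, have no common invariant subspace other than $\{0\}$ and $\R^n$; and
\item[(ii)] there are $Y_1,\dots,Y_n\in\mathfrak g$ whose Taylor series begin with homogeneous terms $Q_i$ of degree at least $2$, with $\det[Q_1,\dots,Q_n]\not\equiv0$.
\end{enumerate}
Then the state feature of every local model is constant near $0$.

Moreover, let $\nu=n\binom{n+2}{2}$. There is a nonzero polynomial in the Taylor coefficients at $(0,0)$ of orders $1$ to $\nu+2$ with the following property. Every smooth $f$ with $f(0,0)=0$ at which this polynomial does not vanish satisfies Assumption~\ref{as:local}, (i), and (ii).
\end{theorem}

Condition (i) reduces every model to finite dimensions, and (ii) then leaves only the constants. The second step uses a discrete-time form of the argument in \cite[Theorem~1]{katayama}.

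\begin{lemma}\label{lem:lie}
Under Assumption~\ref{as:local}, suppose that the feature of a local model maps a neighborhood of $0$ into a finite-dimensional subspace. Then the space $H$ of germs at $0$ of the functions $\ell\circ\phi$, $\ell\in Z^*$, is invariant under differentiation along each $V\in\mathfrak g$. If $\phi$ is injective, then $\dim\mathfrak g<\infty$.
\end{lemma}
\begin{proof}
The features of all sufficiently small neighborhoods of $0$ span the same finite-dimensional space $Z_1$. For small $u$, the map $f_u$ carries one such neighborhood onto another. So $N(u)=A(u)|_{Z_1}$ is an automorphism of $Z_1$. It sends a fixed basis $(\phi(x_i))$ to $(\phi(f(x_i,u)))$, so it is smooth in $u$ by Lemma~\ref{lem:smooth}.

Differentiating $\phi\circ f_u=N(u)\phi$ in $x$ and in $u_j$ gives $\D\phi\,V_j=N^{-1}(\partial_{u_j}N)\phi$. The germs $V$ with $\D\phi\,V=P_V\phi$ for some operator $P_V$ on $Z_1$ form a Lie algebra. This algebra is closed under push-forward by $f_0^{\pm1}$, which conjugates $P_V$ by $N(0)^{\pm1}$. Hence it contains $\mathfrak g$. If $P_V=0$, then $\phi$ is constant along the integral curves of $V$ near $0$. For injective $\phi$, the linear map $V\mapsto P_V$ is therefore injective.
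\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Append a constant coordinate to the given model. By \eqref{eq:core}, the $s$-component of $V_j$ is $(\D_sF)^{-1}\partial_{u_j}F$, which does not depend on $\xi$. This property is preserved by $u$-derivatives, brackets, and push-forwards by $f_0^{\pm1}$. So the matrices in (i) leave $\mc D(0)$ invariant. Since $J$ has an unstable eigenvalue, $\mc D(0)\ne\{0\}$, and hence $\mc D(0)=\R^n$.

By the proof of Theorem~\ref{th:rigid}, $\phi$ maps a neighborhood of $0$ into $\mc E(0)$, which equals $O_k(0)$ for some $k$. Thus Lemma~\ref{lem:lie} applies, and every nonzero element of $H$ vanishes at $0$ to order at most $k$. Suppose that $H$ contains a nonconstant germ. Since it also contains the constants, the largest order of vanishing in $H\setminus\{0\}$ is some $k_0\ge1$. Let $g$ attain it, with leading form $p$. By (ii), $\D p\,Q_i\not\equiv0$ for some $i$. Then $\D g\,Y_i\in H$ vanishes to the finite order $k_0-1+\deg Q_i>k_0$, a contradiction. So $\D\phi=0$ near $0$.

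For the last assertion, note that the $2$-jets of vector fields at $0$ form a space of dimension $\nu$. Suppose that the $2$-jets of $\partial_{u_1}^iV_1(\cdot,0)$, $0\le i<\nu$, are a basis of it. Then (i) holds, and (ii) holds with $Q_i=x_1^2\partial_i$. The determinant of these jets is a polynomial in the stated Taylor coefficients, divided by a power of $\det J$. To see that it is not identically zero, take a basis $P_0,\dots,P_{\nu-1}$ of the polynomial vector fields of degree at most $2$, and let
\[
\textstyle f(x,u)=x+\varepsilon\sum_{i<\nu}u_1^{i+1}P_i(x)/(i+1)! .
\]
As $\varepsilon\to0$, the $2$-jet of $\varepsilon^{-1}\partial_{u_1}^iV_1(\cdot,0)$ tends to $P_i$. The required polynomial is the product of the numerator of this determinant, $\det J$, and the controllability determinant of the first input.
\end{proof}

Because the Banach space is arbitrary, the theorem also constrains approximate models with freely chosen encoders, such as the learned bilinear latent models of \cite{pariente}.

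\begin{corollary}\label{cor:collapse}
Let $f$ satisfy the hypotheses of Theorem~\ref{th:generic}. On fixed neighborhoods $\X$ and $\U$ of the origins, let $\phi_i:\X\to Z_i$ and $A_i:\U\to\mc B(Z_i)$ be uniformly bounded, where the $Z_i$ are Banach spaces and the $A_i$ are equicontinuous. Suppose that $\|\phi_i(f(x,u))-A_i(u)\phi_i(x)\|\to0$ whenever $f(x,u)\in\X$. Then $\|\phi_i(x)-\phi_i(0)\|\to0$ for all $x$ near $0$.
\end{corollary}
\begin{proof}
Let $Z$ be the Banach space of bounded sequences $(z_i)$ with $z_i\in Z_i$, modulo those tending to zero. The sequences $(\phi_i)$ and $(A_i)$ induce an exact model on $Z$ in which $A$ is bounded and continuous. By Theorem~\ref{th:generic}, its feature is constant near $0$.
\end{proof}

\subsection{Examples}\label{subsec:ex2}
All three systems below satisfy Assumption~\ref{as:local} and have an unstable eigenvalue.

\emph{A saddle with only constant features.} The central-difference discretization of the inverted pendulum $\ddot\theta=\sin\theta+u$, with step $\tau>0$, is
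\[
x_1^+=x_2,\qquad x_2^+=2x_2-x_1+\tau^2(\sin x_2+u).
\]
Here $V_1=-\tau^2\partial_1$ and $(f_0)_*\partial_1=-\partial_2$. Furthermore,
\begin{align*}
(f_0)_*\partial_2&=\partial_1+(2+\tau^2\cos x_1)\partial_2,\\
(f_0^{-1})_*\partial_1&=(2+\tau^2\cos x_2)\partial_1+\partial_2 .
\end{align*}
So $\mathfrak g$ contains $(1-\cos x_1)\partial_2$ and $(1-\cos x_2)\partial_1$, which verify (ii). Their brackets with $\partial_1$ and $\partial_2$ give $\sin x_1\,\partial_2$ and $\sin x_2\,\partial_1$, which verify (i). Hence the feature of every exact model is constant near the upright position.

\emph{A saddle that needs infinite dimensions.} The system
\[
s^+=\tfrac12s+s^2+u,\qquad \xi^+=(2+s)\xi+s
\]
satisfies (c) with $\eta=(1,\xi)$. It therefore has an injective local model of the form \eqref{eq:bilinear}. The $s$-components of $V_1(\cdot,0)$ and of its push-forward by $f_0$ are $(\frac12+2s)^{-1}$ and $1$. Their iterated brackets produce all derivatives of $(\frac12+2s)^{-1}$, so $\dim\mathfrak g=\infty$. By Lemma~\ref{lem:lie}, no injective local model is finite-dimensional.

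\emph{Hyperbolicity cannot be dropped from Theorem~\ref{th:class}.} Consider
\[
\textstyle x_1^+=x_1+u,\quad x_2^+=2x_2+h(x_1),\quad h(x)=\int_0^1\sin(\omega x)\,\mathrm d\omega .
\]
On the real Hilbert space $\R\oplus L^2((0,1);\mathbb C)$, take $\phi(x)=(x_2,e^{\mathrm i\omega x_1})$ and $A(u)(y,z)=(2y+\operatorname{Im}\int z,\ e^{\mathrm i\omega u}z)$. This is an injective exact model. The eigenvalues of $J$ are $1$ and $2$, so (c) would force $d=0$ and give a finite-dimensional injective model. However, $\mathfrak g$ contains $\partial_1-\frac12h'(x_1)\partial_2$ and its push-forward $\partial_1$, and hence every $h^{(k)}(x_1)\partial_2$ with $k\ge1$. These are linearly independent, because the Fourier transform of the entire function $h$ is nonzero on an interval. So (c) fails by Lemma~\ref{lem:lie}.

\section{Conclusions and Open Problems}
For smooth, locally invertible systems that are controllable through regular transitions, an exact bilinear Koopman model is finite-dimensional along the foliation generated by the unstable directions. Near a hyperbolic equilibrium satisfying Assumption~\ref{as:local}, the systems with an injective model are those that embed in the cascade \eqref{eq:cascade}. At a generic equilibrium with an unstable eigenvalue, only constant features remain.

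These results bear on the order of modeling and synthesis. Under Assumption~\ref{as:local}, pole placement gives a feedback $u=Lx+v$ whose closed-loop linearization is stable and invertible. Theorem~\ref{th:class} then provides an injective local model in the new input $v$. For a generic unstable system, a useful exact model therefore becomes available only after the dynamics have been modified in some such way. Synthesis from an open-loop model has to account for a residual.

Three questions are left open. The first is the classification when \eqref{eq:core} has eigenvalues on the unit circle, where the last example shows that further models appear. The second is a global converse to Theorem~\ref{th:rigid}, since the space of leaves need not be a manifold. The third concerns continuous-time models $\dot z=\mc Az+\sum_ju_j\mc B_jz$, where $\mc A$ generates a strongly continuous semigroup. If the $\mc B_j$ are bounded, sampling gives a norm-continuous $A(u)$, and the present results apply whenever the sampled system meets their assumptions. The case of unbounded $\mc B_j$, raised in \cite{myt}, is not covered.

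\begin{thebibliography}{99}
\bibitem{kohne} F. K\"ohne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann, ``$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~24, 2025.
\bibitem{heeg} J. Heeg and K. Worthmann, ``Limitations of LTI Koopman modeling for nonlinear control systems,'' arXiv:2604.25290, 2026.
\bibitem{shang} X. Shang, M. Haseli, J. Cort\'es, and Y. Zheng, ``On the existence of Koopman linear embeddings for controlled nonlinear systems,'' arXiv:2602.14537, 2026.
\bibitem{bevanda} P. Bevanda, B. Driessen, L. C. Iacob, S. Sosnowski, R. T\'oth, and S. Hirche, ``Nonparametric control Koopman operators,'' arXiv:2405.07312, 2024.
\bibitem{lazar} M. Lazar, ``From product Hilbert spaces to the generalized Koopman operator and the nonlinear fundamental lemma,'' arXiv:2508.07494, 2025.
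\bibitem{myt} J. Morris, X. Ye, and W. Tang, ``Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space,'' arXiv:2606.10344, 2026.
\bibitem{sontag} E. D. Sontag, ``Realization theory of discrete-time nonlinear systems: Part I, the bounded case,'' \emph{IEEE Trans. Circuits Syst.}, vol.~26, 1979.
\bibitem{fliess} M. Fliess and I. Kupka, ``A finiteness criterion for nonlinear input--output differential systems,'' \emph{SIAM J. Control Optim.}, vol.~21, 1983.
\bibitem{haseli} M. Haseli and J. Cort\'es, ``Modeling nonlinear control systems via Koopman control family: Universal forms and subspace invariance proximity,'' arXiv:2307.15368, 2023.
\bibitem{frazho} A. E. Frazho, ``A shift operator approach to bilinear system theory,'' \emph{SIAM J. Control Optim.}, vol.~18, 1980.
\bibitem{katayama} N. Katayama and Y. Susuki, ``On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems,'' arXiv:2611.20438, 2026.
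\bibitem{ishikawa} I. Ishikawa, ``Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems,'' arXiv:2105.04280, 2021.
\bibitem{jarai} A. J\'arai, \emph{Regularity Properties of Functional Equations in Several Variables}. Springer, 2005.
\bibitem{krener} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol.~12, 1974.
\bibitem{js} B. Jakubczyk and E. D. Sontag, ``Controllability of nonlinear discrete-time systems: A Lie-algebraic approach,'' \emph{SIAM J. Control Optim.}, vol.~28, 1990.
\bibitem{hps} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics, vol.~583. Springer, 1977.
\bibitem{cowen} C. C. Cowen and B. D. MacCluer, \emph{Composition Operators on Spaces of Analytic Functions}. CRC Press, 1995.
\bibitem{sternberg} S. Sternberg, ``Local contractions and a theorem of Poincar\'e,'' \emph{Amer. J. Math.}, vol.~79, 1957.
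\bibitem{pariente} A. Pariente, I. Boero, N. Matni, and A. Ribeiro, ``Bilinear world models: Learning representations with structured dynamics for efficient control,'' arXiv:2609.36305, 2026.
\end{thebibliography}
\end{document}
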